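# The number of surrogate multipliers for robust quasiconvex vector optimization: sharp exponents on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a closed cone condition, the surrogate duality theorem of Suzuki and Kuroiwa certifies each weakly optimal solution of a robust quasiconvex vector problem by one multiplier, which depends on the solution. Under the same condition, we study how many multipliers are needed to certify all solutions with accuracy $\varepsilon$. Consider $n$ Lipschitz quasiconvex objectives in the componentwise order, and affine constraints which define a full-dimensional polytope in the interior of a compact convex domain in $\mathbb R^d$. We show that the worst-case number has order $\varepsilon^{-\min\{n-1,\lfloor (d-1)/2\rfloor\}}$. Linear fractional objectives attain this order on every such polytope. For convex objectives the exponent is $\frac12\min\{n-1,\lfloor 2(d-1)/3\rfloor\}$, with bounds matching up to a logarithmic factor. We also prove two lower bounds for nonpolyhedral feasible sets.

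*2020 Mathematics Subject Classification.* 90C26, 90C29, 90C46, 52A27.

*Key words and phrases.* Robust vector optimization, surrogate duality, approximate Pareto front, lower bound.

## 1. Introduction

The robust counterpart of an uncertain problem imposes its constraints in every scenario. Surrogate duality replaces this system by one scalar inequality without changing the optimal value. It goes back to [5, 6] for quasiconvex programs, and its necessary and sufficient constraint qualifications are given in [11, 13].

Suzuki and Kuroiwa [12] extend this duality to vector objectives. If the robust characteristic cone is closed and convex, every weakly optimal solution remains weakly optimal under a single constraint $\lambda\circ g(x,v)\le0$. We call $(v,\lambda)$ a multiplier. In a scalar problem, one multiplier works for all solutions. In a vector problem this can fail badly. For example, minimize
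$$\Bigl(\frac{y}{1+\xi},\ \tau-y\Bigr)\quad\text{over }[-\tfrac12,\tfrac12]^3,\quad\text{subject to } v\xi-\tau\le0\ \text{ for all } v\in[-1,1].$$
For $|t|\le1/4$, the point $(y,\xi,\tau)=(t,0,0)$ is weakly optimal, and only the scenario $v=t$ certifies it. We therefore ask how short a list of multipliers can be if it must certify every solution with an error $\varepsilon$.

The closest earlier results concern approximation in the objective space. The grid argument of Papadimitriou and Yannakakis [9] describes a bounded Pareto front by $O(\varepsilon^{-(n-1)})$ points. For convex problems, the theorem of Dudley [3] and Bronshtein and Ivanov [1] gives the order $\varepsilon^{-(n-1)/2}$; see [2, 4, 16] for related work on Pareto fronts. Both arguments also bound the number of multipliers, as we record in Theorems 3.3 (i) and 4.1 (i). They give no lower bound for it, since one multiplier may certify an entire curved front. We know of no previous work which determines this number.

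In this paper, we find its exponent when the constraints are affine, satisfy the cone condition, and define a $d$-dimensional polytope in the interior of the compact convex domain. For $n$ Lipschitz objectives in the componentwise order, the worst-case exponents of $1/\varepsilon$ are
$$\alpha=\min\Bigl\{n-1,\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\Bigr\}\quad\text{(quasiconvex)},\qquad
\beta=\frac12\min\Bigl\{n-1,\Bigl\lfloor\frac{2(d-1)}3\Bigr\rfloor\Bigr\}\quad\text{(convex)}.$$
The lower bounds hold on every such polytope, with one objective for all small $\varepsilon$. They match the upper bounds up to a constant in the first case and a logarithmic factor in the second. In particular, the grid bound is optimal on polytopes exactly when $d\ge2n-1$.

Section 2 fixes the notation and recalls the duality theorem. Sections 3 and 4 treat quasiconvex and convex objectives. Section 5 discusses nonpolyhedral sets. There we show that $\varepsilon^{-(n-1)}$ can remain the correct order for $d=3n-2$ even if all listed constraints are imposed together. We also show that the exponent for one constraint at a time can exceed Dudley's exponent $(d-1)/2$.

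## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $\mathbf 1=(1,\dots,1)$. Between vectors, $\le$ and $<$ hold in every coordinate, and $z_I=(z_i)_{i\in I}$. The letters $c$ and $M$ denote positive constants independent of $\varepsilon$.

Let $A\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $D$. Let $K$ be a solid, pointed, closed convex cone in a locally convex Hausdorff space $Y$, with positive polar cone $K^+$. Let $\mathcal V$ be a nonempty set, and let $g:\mathbb R^d\times\mathcal V\to Y$ be continuous and $K$-convex in its first variable. For a *multiplier* $(v,\lambda)\in\mathcal V\times K^+$, put
$$F_{(v,\lambda)}=\{x\in A\mid \lambda\circ g(x,v)\le0\},\qquad F=\{x\in A\mid \forall v\in\mathcal V,\ g(x,v)\in-K\}.$$
We assume $F\neq\emptyset$. The constraints are called *affine* if each $g(\cdot,v)$ is affine.

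A map $f:\mathbb R^d\to\mathbb R^n$, $n\ge2$, is called quasiconvex, convex or $L$-Lipschitz if each component is. A point $x_0\in F$ is *weakly optimal* if no $x\in F$ satisfies $f(x)<f(x_0)$. The scalarizing function of [12], for the cone $\mathbb R^n_+$ and the direction $\mathbf 1$, is $\varphi_z(y)=\max_i(y_i-z_i)$. For continuous $f$, put
$$p(z)=\min_{x\in F}\varphi_z(f(x)),\qquad q_{(v,\lambda)}(z)=\min_{x\in F_{(v,\lambda)}}\varphi_z(f(x)).$$
In the next statement, $\delta_A$ is the indicator function of $A$, and $*$ denotes the Fenchel conjugate.

**Theorem 2.1** ([12, Theorems 3.4 and 3.7])**.** *The cone*
$$\bigcup_{v\in\mathcal V,\ \lambda\in K^+}\operatorname{cl}\{\operatorname{cone}\operatorname{epi}(\lambda\circ g(\cdot,v))^*+\operatorname{epi}\delta_A^*\}$$
*is closed and convex if and only if*

(CQ) *every closed half-space containing $F$ contains some $F_{(v,\lambda)}$.*

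*In this case, for continuous quasiconvex $f$, a point $x_0\in F$ is weakly optimal if and only if $q_{(v,\lambda)}(z)=\varphi_z(f(x_0))$ for some $z$ and some $(v,\lambda)$.*

**Definition 2.2.** A multiplier *$\varepsilon$-certifies* $x_0$ if no $x\in F_{(v,\lambda)}$ satisfies $f(x)<f(x_0)-\varepsilon\mathbf 1$. Equivalently, $q_{(v,\lambda)}(z)\ge\varphi_z(f(x_0))-\varepsilon$ for some $z$.

Let $N(f,\varepsilon)$ be the least size of a list of multipliers such that each weakly optimal solution is $\varepsilon$-certified by a member of the list. Let $N^*(f,\varepsilon)$ be the least size of a list such that, for every $z\in\mathbb R^n$, some member satisfies $q_{(v,\lambda)}(z)\ge p(z)-\varepsilon$.

Taking $z=f(x_0)$ gives $N\le N^*$. We prove upper bounds for $N^*$ and lower bounds for $N$. Since $N(cf,c\varepsilon)=N(f,\varepsilon)$, the Lipschitz constant of an example does not affect its exponent.

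**Remark 2.3.** By Farkas' lemma, (CQ) holds when finitely many linear inequalities, with $K$ the nonnegative orthant, describe a polytope contained in $A$.

More generally, let $E$ be a closed convex set which meets $\operatorname{int}A$. Let $\mathcal V$ consist of the affine functions nonpositive on $E$, and put $g(x,v)=v(x)$ and $K=\mathbb R_+$. Then $F=A\cap E$ and (CQ) holds. Indeed, a normal of $F$ at $x$ is a sum of normals $\nu_A$ of $A$ and $\nu_E$ of $E$ at $x$ [10, Corollary 23.8.1], and we can take $v=\langle\nu_E,\cdot-x\rangle$.

**Remark 2.4.** A real Lipschitz quasiconvex function $h$ on $A+\rho B$, $\rho>0$, agrees on $A$ with such a function on $\mathbb R^d$. Put $h_0=\min_Ah+L\operatorname{dist}(\cdot,A)$, where $L\rho>\max_{A+\rho B}h-\min_Ah$. Then take $\max\{h,h_0\}$ on $A+\rho B$ and $h_0$ elsewhere.

## 3. Quasiconvex vector optimization with polyhedral constraints

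In this section, we show that the exponent for quasiconvex objectives is $\alpha$. A quasiconvex function $h$ is called *semistrict* if $h(u)<h(x)$ implies $h<h(x)$ on the segment $[u,x)$. We first reduce to this case.

**Lemma 3.1.** *Let $h:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and quasiconvex, and let $\varepsilon>0$. There is a $1$-Lipschitz semistrict quasiconvex function $\tilde h$ with $|\tilde h-h|\le\varepsilon$ on $A$.*

*Proof.* We may assume $\min_Ah=0$ and replace $h$ by $\max\{h,\operatorname{dist}(\cdot,A)\}$. The sets $C_j=\{h\le j\varepsilon\}$, $j\ge0$, are nonempty, compact and convex, and $C_j+\varepsilon B\subset C_{j+1}$. Put
$$C((j+\theta)\varepsilon)=(1-\theta)C_j+\theta C_{j+1}\qquad(0\le\theta\le1).$$
This family is Hausdorff continuous. Comparing support functions gives $C(t)+sB\subset C(t+s)$. Thus $\tilde h(x)=\min\{t\ge0\mid x\in C(t)\}$ is quasiconvex and $1$-Lipschitz. It has the same sublevel sets as $h$ at the levels $j\varepsilon$, so $|\tilde h-h|\le\varepsilon$.

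Suppose $\tilde h(u)<\tilde h(x)=t$. The open convex set $\{\tilde h<t\}$ contains $u$, and its closure $C(t)$ contains $x$. Hence it contains $[u,x)$. □

**Lemma 3.2.** *Let the components of $f$ be continuous and semistrict quasiconvex. Suppose $p(z)=0$ and $f(u)<z$ for some $u\in\mathbb R^d$. Then there are $x\in F$, a nonempty index set $I$ and a unit vector $\nu$ such that $f_I(x)=z_I$, and the half-space $H=\{u\mid\langle\nu,u-x\rangle\le0\}$ satisfies*
$$F\subset H,\qquad \max_{i\in I}\,(f_i(u)-z_i)\ge0\quad(u\in H).\tag{3.1}$$

*Proof.* Let $x$ attain $p(z)$, and put $I=\{i\mid f_i(x)=z_i\}$. The set $S=\{u\mid f_I(u)<z_I\}$ is nonempty, open and convex, and $[u,x)\subset S$ for each $u\in S$.

If $u\in S\cap F$, points of $[u,x)$ near $x$ satisfy $f<z$, contrary to $p(z)=0$. Thus a closed half-space contains $F$ and misses $S$. Its boundary passes through $x$, because $x\in F\cap\operatorname{cl}S$. □

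On a face of small dimension there are few solutions up to $\varepsilon$, and on a face of large dimension there are few normals. This gives the upper bound.

**Theorem 3.3.** *Assume* (CQ)*. Let $f$ be $1$-Lipschitz and quasiconvex, and let $0<\varepsilon\le1$.*

(i) *$N^*(f,\varepsilon)\le M\varepsilon^{-(n-1)}$, where $M$ depends only on $n$ and $D$.*

(ii) *If $F$ is a polytope, then $N^*(f,\varepsilon)\le M\varepsilon^{-\alpha}$, where $M$ depends only on $n$, $d$, $D$ and the number of faces of $F$.*

*Proof.* By Lemma 3.1, we may assume that the components are semistrict, at the cost of replacing $\varepsilon$ by $3\varepsilon$.

Adding $t\mathbf 1$ to $z$ subtracts $t$ from $p$ and from each $q_{(v,\lambda)}$, so we need only consider $p(z)=0$. If $f<z$ holds nowhere, every multiplier is exact at such a $z$. Let $\Gamma$ be the set of the remaining $z$. For each $z\in\Gamma$, fix $x,I,\nu,H$ as in Lemma 3.2. Primes denote the data of $z'$.

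Say that $H$ *covers* $z'$ if $\varphi_{z'}\circ f\ge-\varepsilon$ on $A\cap H$. It suffices to split $\Gamma$ into few classes such that $H$ covers $z'$ whenever $z$ and $z'$ are in one class. By (CQ), each class then needs one multiplier. We first split according to $I$.

(i) By (3.1), $H$ covers $z'$ if $\|z_I-z'_I\|_\infty\le\varepsilon$. So we may take as classes the cells $\varepsilon(m+[0,1)^I)$, $m\in\mathbb Z^I$, which contain some $z_I$. The points $z_I=f_I(x)$ lie in a cube of side $D$. Also, $z'_I<z_I$ is impossible, since $x'\in H$. Thus each diagonal $m+\mathbb Z\mathbf 1$ has at most one occupied cell, and there are at most $n(D/\varepsilon+2)^{n-1}$ classes for each $I$.

(ii) Split also according to the face $G$ whose relative interior contains $x$, and let $k=\dim G$.

If $|x-x'|\le\varepsilon$, then $\|z_I-z'_I\|_\infty\le\varepsilon$. Hence $O(\varepsilon^{-k})$ classes suffice for $G$.

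Alternatively, note that $\langle\nu,\cdot\rangle$ is constant on $G$. Suppose $|\nu-\nu'|\le\varepsilon/D$. For $u\in A\cap H$,
$$\langle\nu',u-x'\rangle\le\langle\nu,u-x'\rangle+\varepsilon=\langle\nu,u-x\rangle+\varepsilon\le\varepsilon .$$
Thus $u-\varepsilon\nu'\in H'$. By (3.1) for $z'$ and the Lipschitz condition, $H$ covers $z'$. The vectors $\nu$ lie on a sphere of dimension $d-1-k$, so $O(\varepsilon^{-(d-1-k)})$ classes also suffice for $G$.

Since $\min\{k,d-1-k\}\le\lfloor(d-1)/2\rfloor$, these bounds and (i) prove (ii). □

For the lower bounds, let $F\subset\operatorname{int}A$ be a $d$-dimensional polytope, $1\le k\le d-2$, and $r=d-1-k$. There are affine coordinates $x=(y,\xi,\tau)\in\mathbb R^k\times\mathbb R^r\times\mathbb R$ such that
$$\{(y,0,0)\mid |y|\le1\}\subset F\subset\{\tau\ge|\xi|\},\qquad \{|y|,|\xi|,|\tau|\le1\}\subset A.\tag{3.2}$$
To obtain them, put the origin in the relative interior of a $k$-dimensional face $G$, and let $\operatorname{aff}G$ be the $y$-space. Choose $\tau$ to vanish on $G$ and to be positive at the other vertices. Scale $\xi$ so that $\tau\ge|\xi|$ at every vertex. Finally, multiply all coordinates by a large number. We write $x_t=(t,0,0)$.

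**Lemma 3.4.** *Assume* (3.2) *and affine constraints. Let $T\subset\{t\in\mathbb R^k\mid|t|\le1\}$, let $\Lambda:T\to\mathbb R^r$ satisfy $|\Lambda|\le1/2$, and let $0<\sigma\le1/2$. Suppose that for each $t\in T$ and $|\xi|\le1$ there is $y$ with $|y|\le1$ and*
$$f\bigl(y,\xi,\langle\Lambda(t),\xi\rangle-\sigma\bigr)<f(x_t)-\varepsilon\mathbf 1.\tag{3.3}$$
*If $|\Lambda(t)-\Lambda(t')|\ge2\sigma$, then no multiplier $\varepsilon$-certifies both $x_t$ and $x_{t'}$.*

*Proof.* Choose $|\xi|\le1$ with $\langle\Lambda(t)-\Lambda(t'),\xi\rangle=2\sigma$. The two points in (3.3) for $(t,\xi)$ and $(t',-\xi)$ lie in $A$. Their midpoint has the form $(y,0,0)$ with $|y|\le1$, so it lies in $F$.

If $(v,\lambda)$ certified both $x_t$ and $x_{t'}$, the affine function $\lambda\circ g(\cdot,v)$ would be positive at the two points. It would then be positive at a point of $F$, which is impossible. □

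**Theorem 3.5.** *Let the constraints be affine, and let $F\subset\operatorname{int}A$ be a $d$-dimensional polytope. There is a Lipschitz quasiconvex $f:\mathbb R^d\to\mathbb R^n$, with linear fractional components on $A$, such that $N(f,\varepsilon)\ge c\,\varepsilon^{-\alpha}$ for all small $\varepsilon$.*

*Proof.* We may assume $\alpha\ge1$. Use (3.2) with $k=\alpha$. Then $r\ge k$, and we regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^r$. Choose $\theta>0$ with $\theta|\xi|\le1/2$ on $A$; in particular, $\theta\le1/2$. Put
$$f_i=\frac{y_i}{1+\theta\xi_i}\quad(i\le k),\qquad f_i=\tau-\sum_{j=1}^ky_j\quad(k<i\le n),$$
and extend these functions by Remark 2.4. Let $T=\{|t|\le1/2\}$ and $\Lambda(t)=\theta t$.

If $x\in A$ and $f(x)<f(x_t)$, then
$$\tau<\sum_{i\le k}(y_i-t_i)<\theta\langle t,\xi\rangle\le|\xi|,$$
so $x\notin F$. Thus each $x_t$, $t\in T$, is weakly optimal.

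Let $\sigma=(3k+2)\varepsilon$. Given $t$ and $|\xi|\le1$, put $y_i=(t_i-2\varepsilon)(1+\theta\xi_i)$. For small $\varepsilon$ we have $|y|\le1$. At the point in (3.3), $f_i=t_i-2\varepsilon$ for $i\le k$. The other components are at most $-\sum t_j-\sigma+3k\varepsilon=-\sum t_j-2\varepsilon$. Hence (3.3) holds.

The set $T$ contains at least $c\varepsilon^{-k}$ points with mutual distances at least $2\sigma/\theta$. By Lemma 3.4, they need distinct multipliers. □

## 4. Convex vector optimization with polyhedral constraints

In this section, we show that the exponent for convex objectives is $\beta$. Convexity halves the exponent contributed by the dimension of a face, but not the exponent contributed by its normals. The upper bound uses the device of adding a point and its normal or subgradient, which is due to Minty [8] and Dudley [3].

**Theorem 4.1.** *Assume* (CQ)*. Let $f$ be $1$-Lipschitz and convex, and let $0<\varepsilon\le1$. With constants depending on the same data as in Theorem 3.3:*

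(i) *$N^*(f,\varepsilon)\le M\varepsilon^{-(n-1)/2}$.*

(ii) *If $F$ is a polytope, then $N^*(f,\varepsilon)\le M\varepsilon^{-\beta}$.*

*Proof.* Convex functions are semistrict, so we can use the notation of the proof of Theorem 3.3 for $f$ itself. Fix $I$. By (3.1) and the convex theorem of the alternative [10, Theorem 21.1], there is a probability vector $w\in\mathbb R^I$ with
$$\langle w,f_I(u)-z_I\rangle\ge0\qquad(u\in H).\tag{4.1}$$
Hence $H$ covers $z'$ whenever $\Delta:=\langle w,z'_I-z_I\rangle\le\varepsilon$.

(i) Since $x\in H'$, we have $\langle w',z_I-z'_I\rangle\ge0$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then
$$\Delta\le\langle w-w',\Pi z'_I-\Pi z_I\rangle\le\tfrac14\bigl|(w-\Pi z_I)-(w'-\Pi z'_I)\bigr|^2 .$$
The points $w-\Pi z_I$ form a set of bounded diameter in an affine space of dimension at most $n-1$. Dividing it into pieces of diameter at most $\sqrt\varepsilon$ proves (i).

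(ii) Fix also the face $G$, with $k=\dim G$. By (4.1), $x$ minimizes $\langle w,f_I\rangle$ on $\operatorname{aff}G\subset H$. So the restrictions of $f_i$, $i\in I$, to $\operatorname{aff}G$ have subgradients $\zeta_i$ at $x$ with $|\zeta_i|\le1$ and $\sum w_i\zeta_i=0$.

Put $m=x+\sum_{i\in I}\zeta_i\in\operatorname{aff}G$. Each $\langle\zeta'_i-\zeta_i,x'-x\rangle$ is nonnegative, and therefore
$$\Delta\le\sum_{i\in I}w_i\langle\zeta'_i,x'-x\rangle
=\sum_{i\in I}w_i\langle\zeta'_i-\zeta_i,x'-x\rangle
\le\sum_{i\in I}\langle\zeta'_i-\zeta_i,x'-x\rangle\le\tfrac14|m'-m|^2 .$$
Thus $O(\varepsilon^{-k/2})$ classes suffice for $G$. As before, $O(\varepsilon^{-(d-1-k)})$ classes also suffice. The integer $\min\{k,2(d-1-k)\}$ is at most $2(d-1)/3$. Together with (i), this proves (ii). □

To attain this bound, we need many different values of $\Lambda$ although $\Lambda$ varies only quadratically. The next lemma is a version of the classical constructions of large sets of critical values; compare Whitney [14] and Yomdin [15].

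**Lemma 4.2.** *Let $1\le k\le2r$ and $\mu_j=4^{-j}j^{-4}$. There are a compact subset $T$ of the unit ball of $\mathbb R^k$ and a map $\Lambda:T\to\mathbb R^r$ such that*
$$|\Lambda(t)|\le1/2,\qquad|\Lambda(t)-\Lambda(t')|\le|t-t'|^2 .$$
*Moreover, for a constant $c>0$ and every $J\ge1$, the set $\Lambda(T)$ contains $2^{kJ}$ points with mutual distances at least $c\mu_J$.*

*Proof.* For digits $a_{ij}\in\{0,1\}$, with $a_{ij}=0$ for $i>k$, put
$$t_i=\sum_{j\ge1}a_{ij}2^{-j}\Bigl(1+\frac1j\Bigr),\qquad\Lambda_l(t)=\sum_{j\ge1}(2a_{2l-1,j}+a_{2l,j})\mu_j .$$
Suppose two arrays of digits first differ in column $j$. Then
$$|t-t'|\ge2^{-j}\Bigl(\frac1j-\frac1{j+1}\Bigr)\ge\frac{\sqrt{\mu_j}}2,\qquad|\Lambda_l(t)-\Lambda_l(t')|\le3\sum_{m\ge j}\mu_m\le4\mu_j .$$
Thus $\Lambda$ is well defined, and $|\Lambda(t)-\Lambda(t')|\le16\sqrt r\,|t-t'|^2$.

If both arrays vanish after column $J$, some coordinate of $\Lambda(t)-\Lambda(t')$ has absolute value at least $\mu_j-3\sum_{j<m\le J}\mu_m$. This is at least $\mu_J$, because $3\mu_m\le\mu_{m-1}-\mu_m$. Scaling first $T$ and then $\Lambda$ by small constants finishes the proof. □

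**Theorem 4.3.** *Let the constraints be affine, and let $F\subset\operatorname{int}A$ be a $d$-dimensional polytope. There is a Lipschitz convex $f:\mathbb R^d\to\mathbb R^n$ such that, for all small $\varepsilon$,*
$$N(f,\varepsilon)\ge c\,\varepsilon^{-\beta}\bigl(\log(1/\varepsilon)\bigr)^{-4\beta}.$$

*Proof.* We may assume $\beta>0$. Use (3.2) with $k=2\beta$. Then $k\le2r$, so we can take $T$ and $\Lambda$ from Lemma 4.2. Since $n\ge k+1$, there are $b_1,\dots,b_n\in\mathbb R^k$ whose convex hull contains $T$. Define the Lipschitz convex functions
$$\Phi(y,\xi)=\max_{s\in T}\bigl\{2\langle s,y\rangle-|s|^2-\langle\Lambda(s),\xi\rangle\bigr\},\qquad f_i=\tau+\Phi(y,\xi)-2\langle b_i,y\rangle .$$

Let $t\in T$ and $|\xi|\le1$. At $(t,\xi)$, the term with index $s$ exceeds the term with index $t$ by at most $-|s-t|^2+|\Lambda(s)-\Lambda(t)|\le0$. Hence
$$\Phi(t,\xi)=|t|^2-\langle\Lambda(t),\xi\rangle.\tag{4.2}$$

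Write $t=\sum w_ib_i$ as a convex combination. On $F$,
$$\sum_i w_if_i\ge\tau-\langle\Lambda(t),\xi\rangle-|t|^2\ge-|t|^2=\sum_iw_if_i(x_t),$$
so $x_t$ is weakly optimal.

By (4.2), condition (3.3) holds with $y=t$ and $\sigma=2\varepsilon$. Lemmas 3.4 and 4.2 give $N(f,\varepsilon)\ge2^{kJ}$ whenever $c\mu_J\ge4\varepsilon$. For the largest such $J$, the number $4^J$ has order $\varepsilon^{-1}(\log(1/\varepsilon))^{-4}$. This gives the stated bound. □

## 5. Discussion

In this section, we consider two possible ways of going further: using several surrogate constraints together, and dropping polyhedrality.

For a polytope, finitely many constraints imposed together are exact. One might hope that joint use also improves Theorem 3.3 (i) for general feasible sets. It does not.

**Theorem 5.1.** *For $n\ge2$ and $d=3n-2$, there is a problem with affine constraints satisfying* (CQ)*, and a Lipschitz quasiconvex objective, with the following property for all small $\varepsilon$. Let $P$ be an intersection of $N$ sets $F_{(v,\lambda)}$. If no $x\in P$ and weakly optimal $x_0$ satisfy $f(x)<f(x_0)-\varepsilon\mathbf 1$, then $N\ge c\,\varepsilon^{-(n-1)}$.*

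*Proof.* Put $m=n-1$, and write $x=(y,\xi,\tau)$ with $y\in\mathbb R^m$ and $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^2)^m$. Apply Remark 2.3 to $A=[-1,2]^d$ and $E=\{\tau\ge|\xi|^2\}$.

There is a $1/2$-Hölder map of an interval onto a square [7]. So for some $\rho>0$ with $2m\rho^2\le1$, there is a surjection $\gamma:[0,1]\to[0,\rho]^2$ with $|\gamma(s)-\gamma(t)|^2\le|s-t|/2$. For $t\in\mathbb R$ and $\eta\in\mathbb R^2$, put
$$h(t,\eta)=\max_{0\le s\le1}\Bigl\{|\gamma(s)|^2-2\langle\gamma(s),\eta\rangle-\tfrac12|t-s|\Bigr\}.$$
This function is convex and Lipschitz in $\eta$, and $1/2$-Lipschitz in $t$. For $t\in[0,1]$ we have $h(t,\eta)\ge-|\eta|^2$, with equality at $\eta=\gamma(t)$.

For $i\le m$, let $f_i(x)$ be the unique solution $t$ of $t=y_i+h(t,\xi_i)$. It is Lipschitz. It is quasiconvex, because $f_i(x)<t$ is equivalent to $y_i+h(t,\xi_i)<t$. Put $f_n=\tau-\sum y_i$.

For $t\in[0,1]^m$, define $x_t\in F$ by $\xi_i=\gamma(t_i)$, $y_i=t_i+|\xi_i|^2$ and $\tau=|\xi|^2$. Then $f(x_t)=(t,-\sum t_i)$. If $f(x)<f(x_t)$, then
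$$\tau<\sum_i(y_i-t_i)<-\sum_ih(t_i,\xi_i)\le|\xi|^2 .$$
Thus $x_t$ is weakly optimal.

Obtain $u_t\in A$ from $x_t$ by lowering each $y_i$ by $2\varepsilon$ and $\tau$ by $2n\varepsilon$. This lowers every objective by at least $4\varepsilon/3$, so $u_t$ must violate a listed constraint. If $u_t$ and $u_{t'}$ violate the same one, their midpoint is outside $E$. Their $\xi$-coordinates then satisfy $|\xi-\xi'|^2<8n\varepsilon$.

These coordinates fill $[0,\rho]^{2m}$. Hence this cube is covered by $N$ sets of diameter at most $\sqrt{8n\varepsilon}$, and $N\ge c\varepsilon^{-m}$. □

Dudley's theorem [1, 3] states that every convex body in $\mathbb R^d$ has an outer approximation, within Hausdorff distance $\varepsilon$, by an intersection of $O(\varepsilon^{-(d-1)/2})$ half-spaces. Together with Theorem 3.3 (ii), this suggests the bound $N(f,\varepsilon)=O(\varepsilon^{-(d-1)/2})$ for every convex feasible set. That bound is false for $d=4$.

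**Theorem 5.2.** *For $n=3$ and $d=4$, there is a problem with affine constraints satisfying* (CQ)*, and a Lipschitz quasiconvex objective, such that for all small $\varepsilon$,*
$$N(f,\varepsilon)\ge c\,\varepsilon^{-13/8}\bigl(\log(1/\varepsilon)\bigr)^{-4}.$$

*Proof.* Write $x=(y_1,y_2,\xi,\tau)$, and let $A=[0,3]^2\times[\frac12,\frac32]\times[0,12]$. For $j\ge j_0$, where $j_0$ is a large constant, put
$$a_j=2^{-j},\qquad J_j=\Bigl[1+\frac1{2j+1},\,1+\frac1{2j}\Bigr].$$
The length of $J_j$ and its distance from the other intervals have order $j^{-2}$. Call the points of $6a_j\mathbb Z\cap J_j$ the *nodes of level $j$*. All but the first and last are *inner* nodes.

*The feasible set.* Let $\psi_j$ be the maximum of the affine functions which interpolate $y^2/2$ at two consecutive nodes of level $j$. Apply Remark 2.3 to $E=\{\tau\ge\Phi\}$, where
$$\Phi(y_1,y_2,\xi)=\tfrac12y_2^2+\sup_{j\ge j_0}\bigl\{\psi_j(y_1)+\tfrac12a_j\xi^2\bigr\}.$$
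At a node $b$ of a level other than $j$, we have $\psi_j(b)\le b^2/2-cj^{-4}$. So for large $j_0$, every node $b$ of level $j$ satisfies
$$\Phi(b,y_2,\xi)=\tfrac12(b^2+y_2^2+a_j\xi^2)\qquad(|\xi|\le3/2).\tag{5.1}$$
If $b$ is inner and $|w-b|\le3a_j$, then $(w,y_2,a_j\xi)$ is a subgradient of $\Phi$ at this point. Also, $\Phi\le10$ on the projection of $A$.

*The objective.* For each node $b$ of level $j$, prescribe
$$s_1(b+a_j\xi^2/b)=a_j\xi/b\qquad(1\le\xi\le5/4).$$
This defines $s_1$ on a subinterval of $[b,b+2a_j]$, with values in $[0,2a_j]$ and slope $1/(2\xi)$. By the spacing of the nodes, $s_1$ extends to a $1/2$-Lipschitz function from $\mathbb R$ to $[0,1]$. Let $s_2(t)=\frac12\operatorname{dist}(t,a_j^2\mathbb Z\cup\operatorname{bd}J_j)$ on $J_j$, and let $s_2=0$ outside these intervals.

For $|\xi|\le7/4$, the difference quotients of $t\mapsto t-s_i(t)\xi$ lie in $[1/8,15/8]$. Hence the solution $t_i(x)$ of $t-s_i(t)\xi=y_i$ is Lipschitz on $A+B/4$. Moreover,
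$$t_i(x)>t\iff y_i+s_i(t)\xi>t.\tag{5.2}$$
Thus $f=(-t_1,-t_2,\tau)$ is quasiconvex there. Extend it by Remark 2.4.

*A set of solutions.* Since $N$ is monotone in $\varepsilon$, it suffices to treat $\varepsilon=a^4$, where $a=a_j$ and $j$ is large. Let $S$ consist of the points $x=(b,y_2,\xi,\Phi(b,y_2,\xi))$, where $b$ is an inner node of level $j$, $y_2\in J_j$ and $1\le\xi\le5/4$. Measure subsets of $S$ by summing their $(y_2,\xi)$-areas over $b$. The measure of $S$ is at least $cj^{-4}a^{-1}$.

For $x\in S$, write $\bar s_i=s_i(t_i(x))$. Then $\bar s_1=a\xi/b$. Since $s_2$ vanishes at the ends of $J_j$, we have $t_2(x)\in J_j$ and $0\le\bar s_2\le a^2/4$. The number $w=b-by_2\bar s_2/(a\xi)$ therefore lies in $[b-a,b]$, and $w\bar s_1+y_2\bar s_2=a\xi$.

For $x+\Delta x\in F$, the subgradient inequality now reads
$$\Delta\tau\ge w(\Delta y_1+\bar s_1\Delta\xi)+y_2(\Delta y_2+\bar s_2\Delta\xi).$$
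If $t_1$ and $t_2$ both increase strictly, the right side is positive by (5.2). Hence each $x\in S$ is weakly optimal.

*The reach of one multiplier.* Suppose $(v,\lambda)$ $\varepsilon$-certifies $x\in S$, and put $\ell=-\lambda\circ g(\cdot,v)$. This affine function is nonnegative on $F$. Consider the points
$$u_\theta=x+\theta(-\bar s_1,-\bar s_2,1,0)+2\varepsilon(1,1,0,-1)\in A\qquad(|\theta|\le1/4).$$
The first displacement preserves $f$, and the second lowers every component by more than $\varepsilon$. So $\ell(u_\theta)<0$. In particular, $0\le\ell(x)<4\varepsilon|\nabla\ell|$.

The ball of radius $1/4$ about $(b,y_2,\xi,11)$ lies in $F$, so $\ell\ge|\nabla\ell|/4$ at its center. Comparing with $\ell(x)$, we find that the coefficient of $\tau$ in $\ell$ is at least $|\nabla\ell|/50$. After scaling,
$$\ell=\tau-\omega_1y_1-\omega_2y_2-\omega_3\xi+\omega_0,\qquad|\nabla\ell|\le50 .$$
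The inequalities $\ell(u_{\pm1/4})<0\le\ell(x)$ give
$$\ell(x)=O(a^4),\qquad\omega_1\bar s_1+\omega_2\bar s_2-\omega_3=O(a^4).\tag{5.3}$$

Now move $x$ along the graph of $\Phi$, changing $b$ by $\pm6a$, or $y_2$ by $\pm a^2$, or $\xi$ by $\pm a^{3/2}$. The function $\ell$ is nonnegative at the resulting points. By (5.1) and (5.3),
$$b-\omega_1=O(a),\qquad y_2-\omega_2=O(a^2),\qquad\xi-\omega_3/a=O(a^{3/2}).$$
So for a fixed multiplier, only $O(1)$ nodes occur, and $\xi$ lies in an interval of length $O(a^{3/2})$. Also, $\omega_2\ge1/2$.

Fix $b$ and $\xi$. Then (5.3) confines $\bar s_2$ to an interval of length $O(a^4)$. As a function of $y_2\in J_j$, the number $\bar s_2$ is piecewise linear, with slopes of absolute value at least $1/4$. It has $O(1)$ pieces in the permitted interval of length $O(a^2)$. Hence the permitted values of $y_2$ have total length $O(a^4)$.

One multiplier therefore certifies a subset of $S$ of measure $O(a^{11/2})$. It follows that
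$$N(f,\varepsilon)\ge cj^{-4}a^{-13/2}=cj^{-4}\varepsilon^{-13/8}.$$
Since $j$ has order $\log(1/\varepsilon)$, the theorem follows. □

**Remark 5.3.** For an uncertain objective $f(x,u)$, the solutions in [12, Section 4] are the weakly optimal solutions for the componentwise worst case $\hat f_i=\max_uf_i(\cdot,u)$. If each $f(\cdot,u)$ is $1$-Lipschitz and quasiconvex, so is $\hat f$. Our upper bounds then apply to the pairs $(v,\lambda)$ in [12, Theorem 4.4], with $u$ still allowed to depend on the solution. The lower bounds apply already when $u$ takes one value.

## 6. Conclusion

We have measured how far the multiplier in the surrogate duality theorem of [12] can be made independent of the solution. For Lipschitz objectives and affine constraints which satisfy (CQ) and define a full-dimensional polytope in $\operatorname{int}A$, the exact exponents are $\alpha$ in the quasiconvex case and $\beta$ in the convex case. For arbitrary convex feasible sets under (CQ), the worst-case quasiconvex exponent is $n-1$ whenever $d\ge2n-1$.

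Two questions remain open. We have not determined the logarithmic factor in Theorem 4.3. We also have not determined the quasiconvex exponent for nonpolyhedral sets when $d<2n-1$. For $n=3$ and $d=4$, it lies between $13/8$ and $2$, whereas for polytopes it equals $1$.
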